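# Sufficiently Rich Inputs for Joint Parameter and State Estimation of Stable Analytic Discrete-Time Systems: A Period Bound from Dimensions Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervisory multi-observers estimate parameters and states under a persistence of excitation condition that is imposed on their own output errors. This paper derives that condition from a property of the input. We consider discrete-time plants with $n$ states and $d$ parameters in a compact semialgebraic set. The plants are real-analytic near an equilibrium that is globally attractive and locally exponentially stable. If the parameters are identifiable from this equilibrium, then almost every periodic input of sufficiently small amplitude is persistently exciting, provided that its period is at least $(2d+2)(2n+1)-1$. The period bound does not depend on the nonlinearities or on how the parameters enter, although the admissible amplitude and the excitation constants do. The order $nd$ is optimal, and the amplitude restriction cannot be dropped. For globally analytic plants with stable, globally attractive periodic responses, we also show that $2d+1$ generic patterns of period $2n+1$ suffice at any amplitude. Both results yield convergence margins for the supervisory observer under bounded noise.

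## I. Introduction

A supervisory observer runs a bank of state observers, one for each sample of the parameter set, and selects the observer with the smallest recent output error. The scheme was developed by Chong et al. [1], [2] and extended to noisy discrete-time plants by Meijer et al. [3]. Its guarantees rest on two hypotheses. The first is robustness of the individual observers, which can often be certified by linear matrix inequalities. The second is persistence of excitation (PE): for some input, the output error of every observer must dominate its parameter error on every time window [3, Assumption 5]. This hypothesis concerns the solutions of a continuum of nonlinear error systems, and it does not say which input to apply.

For linear plants, the theory of sufficiently rich inputs answers this question [4], [5]. For example, a generic input of period $2n+1$ distinguishes any two different stable single-input transfer functions of order $n$. The designer only has to know the order. Our aim is a rule of this kind for nonlinear plants with nonlinear parameter dependence.

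Richness conditions are available for particular structures, including bilinear systems [6], finite Volterra filters [7], linearly parameterized strict-feedback systems [8], and Hammerstein and flat systems [9]. Excitation by feedback has been studied for saturated outputs [10]. For general analytic or polynomial systems, universal input theorems show that generic inputs distinguish whatever can be distinguished [11]–[13], but they do not bound a period in terms of dimensions. Embedding theorems give such bounds on the number of samples [14], [15], but they apply to generic systems rather than to a given one. The closest result is that of Sontag [16]: $2d+1$ generic experiments identify $d$ parameters of an analytic model. It bounds the number of separate experiments, drawn from a family already known to distinguish the parameters. It does not say how rich that family must be, or whether one sustained periodic signal is enough.

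We prove three results for plants that are analytic near a stable, globally attractive equilibrium and identifiable from it.

1. Almost every small input of period $L\ge(2d+2)(2n+1)-1$ is PE (Theorem 1). Some polynomial plants need $L>d(n+1)$, so the worst-case period is of order $nd$ (Proposition 1).
2. If the plant is globally analytic and its periodic responses are stable and globally attractive, then $2d+1$ generic patterns of period $2n+1$ suffice at any amplitude (Theorem 2).
3. Such inputs provide the PE condition of [3], up to an unavoidable noise term, and hence convergence margins for the supervisory observer (Theorem 3).

To our knowledge, Theorem 1 is the first bound on the period of a PE input that depends only on $n$ and $d$ and covers this class of plants.

The main step is to show that keeping two different models indistinguishable costs about one constraint on the input every $2n+1$ steps. There are two obstacles. In a periodic regime the state carries information about future inputs, so these constraints could be dependent. Moreover, the two parameter values can be arbitrarily close. We handle the second obstacle by passing to a homogeneous Volterra functional, and the first by filtering its states by degree.

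Section II states the problem. Sections III and IV treat one pattern and several patterns, respectively. Section V returns to the supervisory observer, Section VI gives an example, and Section VII concludes. The proofs are in the Appendix.

**Notation.** The Euclidean norm is $|\cdot|$, and the amplitude of a sequence is $\|u\|=\sup_k|u_k|$. A matrix is Schur if its eigenvalues lie in the open unit disc. A *pattern* of length $L$ is an element of $(\mathbb R^m)^L$, identified with its $L$-periodic extension. "Almost every" refers to Lebesgue measure on patterns. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

## II. Problem definition

Consider the plant

$$x_{k+1}=f(x_k,p,u_k,v_k),\qquad y_k=h(x_k,p,u_k,w_k),\tag{1}$$

with state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, output $y_k\in\mathbb R^{n_y}$, noises $v_k,w_k$ and a constant unknown parameter $p\in\mathbb P\subset\mathbb R^d$. We write $f_0,h_0$ for the maps with zero noise.

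**Assumption 1.** The set $\mathbb P$ is compact and semialgebraic, and $f,h$ are locally Lipschitz. Bounds on the initial state, the input and the noise imply a bound on the state that is uniform in $k$ and $p\in\mathbb P$.

**Assumption 2.** There is an analytic map $\bar x$ on a neighborhood of $\mathbb P$ with $f_0(\bar x(p),p,0)=\bar x(p)$. For every $p\in\mathbb P$:

- $f_0$ and $h_0$ are real-analytic near $(\bar x(p),p,0)$;
- $\partial_xf_0(\bar x(p),p,0)$ is Schur;
- $\bar x(p)$ attracts all solutions with zero input and noise.

Any constant operating input can be shifted to zero. Let $\phi_k(p;u_0,\dots,u_k)$ be the noise-free output at time $k$ from $x_0=\bar x(p)$, regarded as a germ at zero input.

The plant is *identifiable* if, for all distinct $p,q\in\mathbb P$, there is a $k$ with $\phi_k(p;\cdot)\ne\phi_k(q;\cdot)$. It is *regularly identifiable* if, in addition, for all $p\in\mathbb P$ and $\xi\ne0$ there is a $k$ with $\partial_p\phi_k(p;\cdot)\xi\not\equiv0$. The distinguishing experiment may depend on the pair of parameters, and the linearized plant need not be identifiable.

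An input is *$R$-exciting with exponent $r\ge1$* if there are $T\in\mathbb N$ and $a>0$ such that

$$\Big(\sum_{k=s}^{s+T-1}|y_k-y'_k|^2\Big)^{1/2}\ge a\,|p-q|^r\tag{2}$$

for all $s\in\mathbb N$, all $p,q\in\mathbb P$, and all noise-free solutions $x,x'$ with these parameters and $|x_s|,|x'_s|\le R$. Here $y,y'$ are the corresponding outputs.

Our objective is to find periodic inputs that satisfy (2), with a period determined by $n$ and $d$.

## III. Sufficient richness: one pattern of small amplitude

### A. Excitation guarantees

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $R\ge\max_{\mathbb P}|\bar x|$ and*

$$L\ \ge\ L^\star:=(2d+2)(2n+1)-1.$$

*There is an $\varepsilon>0$, depending on the plant, $L$ and $R$, with the following properties.*

*(a) If the plant is identifiable, almost every pattern of length $L$ and amplitude less than $\varepsilon$ is $R$-exciting with some exponent.*

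*(b) If the plant is regularly identifiable, almost every such pattern is $R$-exciting with exponent $1$.*

*(c) If the plant is not identifiable, no input of amplitude less than $\varepsilon$ is $R$-exciting, whether periodic or not.*

The resulting design is to draw $L^\star$ small samples independently from a distribution with a density, and then repeat them. With probability one, this input works for all $p,q\in\mathbb P$ simultaneously.

### B. Optimality

**Proposition 1.** *The following hold within the class of regularly identifiable single-input plants that satisfy Assumptions 1 and 2.*

*(a) For all $n,d\ge1$ there is a polynomial plant for which no pattern of length $L\le d(n+1)$ and amplitude at most $1$ is $\sqrt n$-exciting.*

*(b) For every $L$ there is a globally analytic plant with $n=d=1$ for which no pattern of length $L$ with $u_{L-1}\in[1/2,1]$ is $1$-exciting.*

By (a), the worst-case period grows like the product of the two dimensions, and $L^\star$ is optimal up to a factor that tends to four as $n,d\to\infty$. By (b), Theorem 1(a) fails without the amplitude restriction, whatever function of $n$ and $d$ replaces $L^\star$.

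## IV. Sufficient richness: several patterns of arbitrary amplitude

Large inputs are usually preferable in the presence of noise. They can be used under the following global assumption.

**Assumption 3.** There is a connected open set $\mathbb U\subset\mathbb R^m$ containing $0$ such that $f_0,h_0$ are analytic near $\mathbb R^n\times\mathbb P\times\mathbb U$. For every $p\in\mathbb P$ and $u\in\mathbb U^L$, the noise-free plant has an $L$-periodic solution that attracts all solutions, has a Schur monodromy matrix, and depends continuously on $(p,u)$.

Analytic plants that are uniform contractions in $x$ satisfy this assumption. Let $Y_u(p)\in(\mathbb R^{n_y})^L$ denote one period of the steady-state output.

**Theorem 2.** *Let $L\ge2n+1$. Suppose Assumptions 1–3 hold and the plant is identifiable. For almost every choice of patterns $u^1,\dots,u^{2d+1}\in\mathbb U^L$, the following hold.*

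*(a) The map $p\mapsto(Y_{u^1}(p),\dots,Y_{u^{2d+1}}(p))$ is injective on $\mathbb P$.*

*(b) For every $R$ and all sufficiently large $M$, the input that cycles through these patterns, holding each for $M$ periods, is $R$-exciting. The exponent is $1$ if the plant is regularly identifiable.*

*For each $L\le2n$, statement (a) fails for some linear plant satisfying the other hypotheses, however many patterns are used.*

The count $2d+1$ is Sontag's [16]. The new point is that the period $2n+1$, which linear plants already need, is enough for all of these nonlinear plants.

## V. Supervisory observer: convergence guarantees

We use the static scheme of [3]. Let $\hat{\mathbb P}\subset\mathbb P$ be a finite set such that every point of $\mathbb P$ lies within distance $\delta$ of it. Fix $\lambda\in(0,1)$. For each $q\in\hat{\mathbb P}$, run

$$\begin{aligned}
\hat x_{q,k+1}&=\hat f(\hat x_{q,k},q,u_k,y_k),\\
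\tilde y_{q,k}&=h_0(\hat x_{q,k},q,u_k)-y_k,\\
\mu_{q,k+1}&=\lambda\mu_{q,k}+|\tilde y_{q,k}|^2,\qquad \mu_{q,0}=0.
\end{aligned}$$

The supervisor outputs $\hat p_k\in\arg\min_q\mu_{q,k}$ and $\hat x_k=\hat x_{\hat p_k,k}$. Put $\sigma=\|v\|+\|w\|$, and fix a bound $\Delta$ on the initial states, the input and the noises.

**Assumption 4.** The map $\hat f$ is locally Lipschitz and satisfies $\hat f(x,q,u,h_0(x,q,u))=f_0(x,q,u)$. There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for all $p,q\in\mathbb P$ and all data bounded by $\Delta$,

$$|\hat x_{q,k}-x_k|\le\beta(|\hat x_{q,0}-x_0|,k)+\gamma(|q-p|+\sigma).\tag{3}$$

Apart from Lipschitz continuity, this follows from the Lyapunov condition in [3, Assumption 4 and Lemma 1]. Assumptions 1 and 4 give a bound $R$ on all plant and observer states, valid for every input bounded by $\Delta$.

**Theorem 3.** *Suppose Assumptions 1 and 4 hold, and let the input be bounded by $\Delta$ and $R$-exciting with exponent $r$ and window $T$. There are $a',c>0$ such that, for all $p,q\in\mathbb P$ and $k\ge T$,*

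$$\sum_{j=k-T}^{k-1}|\tilde y_{q,j}|^2\ge a'|q-p|^{2r}-c\,\sigma^2.\tag{4}$$

*Moreover, there is a constant $C$, independent of $\hat{\mathbb P}$ and $\sigma$, such that*

$$\limsup_{k\to\infty}|\hat p_k-p|\le\nu,\qquad \limsup_{k\to\infty}|\hat x_k-x_k|\le\gamma(\nu+\sigma),$$

*where $\nu=C\big(\delta+\sigma+\gamma(\delta+\sigma)\big)^{1/r}$.*

**Remark 1.** For $\sigma=0$, inequality (4) is the PE condition of [3]. That paper imposes the condition without the term $c\sigma^2$ in the noisy case as well. Some such term is necessary. If $q$ is close to $p$, small additive measurement noise can make the measured output equal to an output of the model with parameter $q$. An observer started on that model trajectory then has zero output error.

## VI. Case study

Consider the plant

$$x_{k+1}=p_1x_k+p_2\tanh x_k+p_3(u_k+v_k),\qquad y_k=p_4x_k+w_k,$$

with $\mathbb P=[0.1,0.4]^2\times[1,2]^2$. It is a contraction with rate $0.8$, so Assumptions 1–3 hold with $\mathbb U=\mathbb R$. A copy of the model satisfies Assumption 4 with a linear $\gamma$.

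The linearization determines only $p_1+p_2$ and $p_3p_4$, so linear richness conditions cannot establish PE. An impulse of height $b$, applied at rest, gives

$$y_1=c_1b,\qquad y_2=c_2b-\tfrac13c_3b^3+\tfrac2{15}c_4b^5+O(b^7),$$

where $c_1=p_3p_4$, $c_2=c_1(p_1+p_2)$, $c_3=c_1p_2p_3^2$ and $c_4=c_1p_2p_3^4$. The parameters are smooth functions of these coefficients:

$$p_3=\sqrt{c_4/c_3},\quad p_4=c_1/p_3,\quad p_2=c_3/(c_1p_3^2),\quad p_1=c_2/c_1-p_2.$$

The plant is therefore regularly identifiable. By Theorem 1, almost every small pattern of length $29$ is exciting with exponent $1$. By Theorem 2, so is a slow cycle through nine generic patterns of length $3$ and any amplitude. In both cases, Theorem 3 bounds the asymptotic parameter and state errors by a constant times $\delta+\sigma$.

## VII. Conclusions

For analytic plants with a stable, globally attractive equilibrium, identifiability implies that a generic small periodic input is PE, and the worst-case period is of order $nd$. The excitation hypothesis of the supervisory observer can thus be met by input design.

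The proofs give no numerical values for the amplitude $\varepsilon$, the window $T$ or the level $a$, all of which depend on the plant. Estimating these quantities, finding the exact worst-case period, and treating plants with several attractors remain open.

## Appendix

We use elementary dimension theory and four standard facts.

- **(F1)** For a holomorphic map on a complex analytic set, the points at which the fiber has local dimension at least $j$ form an analytic subset, in particular a closed one [17].
- **(F2)** If $A,A'$ are complex analytic sets and $\zeta$ lies in the closure of $A\setminus A'$, there is a holomorphic disc centered at $\zeta$ that lies in $A\setminus A'$ away from its center [17].
- **(F3)** The ring of holomorphic germs at a point is Noetherian. If holomorphic functions converge uniformly on a neighborhood of the point and their germs lie in an ideal, so does the germ of the limit [18, Sec. 6.3].
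- **(F4)** If $\varphi,\psi$ are continuous subanalytic functions on a compact subanalytic set and $\varphi^{-1}(0)\subset\psi^{-1}(0)$, then $|\varphi|\ge a|\psi|^r$ for some $a>0$ and $r\ge1$ [19, Thm. 6.4].

### Proof of Theorem 1

The proof uses three lemmas. The first concerns homogeneous functionals of the past input.

A *history* is a bounded sequence $\mathbf u=(\dots,u_{-1},u_0)$ in $\mathbb C^m$. For a finite word $\omega$ of input values, $\mathbf u\omega$ is the history obtained by appending $\omega$. For a pattern $u$, we write $u_{\le k}$ for its history up to time $k$.

A *form* is a homogeneous polynomial in the entries of a history, with absolutely summable coefficients. Its differential at a history is a summable sequence. Its values and partial derivatives are the limits of those at truncated histories, in which the remote past is set to zero. A form $g$ has *rank at most $N$* if, at every history, the differentials of the functions $\mathbf u\mapsto g(\mathbf u\omega)$, over all nonempty words $\omega$, span a space of dimension at most $N$.

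**Lemma 1.** *Let $g\ne0$ be a form of degree $\kappa\ge1$ and rank at most $N$, where $N\ge1$. If $L\ge N+K(N+1)$, then every irreducible component of*

$$V=\{u\in\mathbb C^{mL}:\ g(u_{\le k})=0\text{ for all }k\}$$

*has codimension at least $K$.*

*Proof.* Let $\mathcal S$ be the linear span of the constants and the functions $g(\cdot\,\omega)$ with $\omega$ nonempty. Let $\mathcal S_\ell$ consist of its elements of degree at most $\ell$, and let $\mathcal A_\ell$ be the algebra that they generate. Thus $\mathcal S_\kappa=\mathcal S$.

For $s\in\mathcal S_\ell$ and words of a fixed length, $s(\mathbf u\omega)$ is a polynomial in $\omega$ with coefficients in $\mathcal S_\ell$. Its total degree is at most $\ell$. Hence, for $\ell\ge1$, its first derivatives with respect to $\omega$ have coefficients in $\mathcal S_{\ell-1}$.

Put

$$W_\ell(\mathbf u)=\{ds(\mathbf u):s\in\mathcal S_\ell\},\qquad N_\ell=\max_{\mathbf u}\dim W_\ell(\mathbf u)\le N.$$

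Call $\mathbf u$ *$\ell$-regular* if the restriction of $W_\ell(\mathbf u)$ to the last $N$ samples has dimension $N_\ell$. At such a history, an element of $W_\ell(\mathbf u)$ that vanishes on the last $N$ samples is zero.

*Step 1: short words from rest.* We show that for each $\ell$ some history $0\omega$, with $\omega$ of length $N$, is $\ell$-regular. This step uses a transcendence degree argument from realization theory [20].

Let $I_j\subset\mathcal A_\ell$ be the ideal of functions that vanish at $0\omega$ for all words of length $j$. Then $I_{j+1}\subset I_j$, because a word can be padded with a leading zero. The quotient $\mathcal A_\ell/I_j$ is an algebra of polynomials in $\omega$, hence a domain. By the Jacobian criterion, its transcendence degree $a_j$ is the generic rank of $\omega\mapsto(s(0\omega))_{s\in\mathcal S_\ell}$. Therefore $a_j\le N_\ell$, and truncation shows that $a_j=N_\ell$ for large $j$.

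A quotient of a domain by a nonzero prime ideal has strictly smaller transcendence degree when that degree is finite. Hence $I_j=I_{j+1}$ for some $j\le N$. Moreover, $\varphi\in I_{j+1}$ if and only if $\varphi(\cdot\,b)\in I_j$ for every $b\in\mathbb C^m$. The chain is therefore constant from that index on. It follows that $a_N=N_\ell$, as claimed, and that $I_N=\bigcap_jI_j=\{0\}$.

Taking $\ell=\kappa$, we also find that $g(0\omega)$ is not identically zero on words of length $N+1$. Otherwise every $g(\cdot\,b)$ would lie in $I_N$, and $g$ would vanish.

*Step 2: a constraint on every window.* Let $Z$ be an irreducible component of $V$. It is a cone, so it contains $0$. Let $\ell\le\kappa$ be maximal such that $u_{\le k}$ is $\ell$-regular for some $u\in Z$ and some $k$. Such an $\ell$ exists because $N_0=0$.

We construct a polynomial $\Phi(\mathbf u,\omega)$ in words $\omega$ of length $N+1$ such that:

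1. its coefficients lie in $\mathcal A_\ell$;
2. $\Phi(0,\cdot)\not\equiv0$;
3. it vanishes whenever $\mathbf u\omega=u_{\le k}$ for some $u\in Z$ and some $k$.

If $\ell=\kappa$, take $\Phi=g(\mathbf u\omega)$.

If $\ell<\kappa$, then $N_{\ell+1}\ge1$ by maximality of $\ell$. Consider the Jacobian of the functions $s(\mathbf u\omega)$, $s\in\mathcal S_{\ell+1}$, with respect to the last $N$ samples. By Step 1, it has a minor $\Phi$ of size $N_{\ell+1}$ that satisfies property 2. Its entries have coefficients in $\mathcal S_\ell$, which gives property 1. Property 3 follows from maximality of $\ell$.

*Step 3: the constraints give $K$ covectors.* Shift time so that $u_{\le N-1}$ is $\ell$-regular for some $u\in Z$. It is then $\ell$-regular on a nonempty Zariski open subset of $Z$. Choose consecutive disjoint blocks $J_1<\dots<J_K$ of $N+1$ times each inside $\{N,\dots,L-1\}$.

For each $i$, evaluate $\Phi$ with $\omega$ equal to the samples in $J_i$ and $\mathbf u$ equal to the preceding history. The result vanishes on $Z$, whereas some higher derivative in $\omega$ is nonzero at $0\in Z$. Hence there is an $\omega$-derivative $\Phi_i$ of $\Phi$, possibly of order zero, that vanishes on $Z$ while its $\omega$-gradient does not vanish identically on $Z$.

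By irreducibility, there is a smooth point $u\in Z$ at which all $K$ gradients are nonzero and $u_{\le N-1}$ is $\ell$-regular. Let $\alpha_i=(\alpha_i(k))_{k\in\mathbb Z}$ be the differential of $\Phi_i$ at this point, with all samples treated as independent variables. Then:

- $\alpha_i$ vanishes after $J_i$ and is not zero on $J_i$;
- for every $t<\min J_i$, the restriction of $\alpha_i$ to times $k\le t$ belongs to $W_\ell(u_{\le t})$.

The second statement follows from property 1, the chain rule, and the invariance of $\mathcal S_\ell$ under appending a fixed word.

The differential of $\Phi_i$ as a function of the pattern is the periodization

$$\bar\alpha_i(k)=\sum_{j\ge0}\alpha_i(k-jL),\qquad0\le k<L.$$

Each $\bar\alpha_i$ annihilates the tangent space of $Z$ at $u$. It remains to prove that these covectors are independent.

*Step 4: independence.* Suppose that $\alpha=\sum_ic_i\alpha_i$ has periodization $\bar\alpha=0$. Define

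$$\eta(k)=\sum_{j\ge0}\alpha(k-jL),\qquad k\le N-1.$$

By Step 3 and the periodicity of $u$, each term of this series belongs to $W_\ell(u_{\le N-1})$. That space is finite-dimensional, hence closed under pointwise limits, so it contains $\eta$.

For $0\le k\le N-1$ we have $\eta(k)=\bar\alpha(k)=0$. Regularity then gives $\eta=0$. Consequently,

$$\alpha(k)=\bar\alpha(k)-\eta(k-L)=0,\qquad 0\le k<L.$$

If $i$ were the largest index with $c_i\ne0$, then $\alpha$ would equal $c_i\alpha_i\ne0$ on $J_i$. Thus all $c_i$ vanish, and $Z$ has codimension at least $K$. ∎

An *error system* of order $N\ge1$ with $D$ parameters is a system

$$z_{k+1}=F(z_k,\theta,u_k),\qquad e_k=H(z_k,\theta,u_k),\tag{5}$$

where $z_k\in\mathbb R^N$ and $\theta$ ranges over a compact set $\Theta\subset\mathbb R^D$. We require that $F,H$ be analytic near $\{0\}\times\Theta\times\{0\}$, that $F(0,\theta,0)=0$ near $\Theta$, and that $\partial_zF(0,\theta,0)$ be Schur on $\Theta$. We call $\theta$ *silent* if the output from $z_0=0$ vanishes for all small inputs.

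Fix $\theta_0\in\Theta$ and extend $F,H$ holomorphically. Choose a suitable norm, a small ball in $\mathbb C^N$, and small polydiscs $\Omega\ni\theta_0$ and $\mathbb D\ni0$. For all $(\theta,b)\in\Omega\times\mathbb D$, the map $F(\cdot,\theta,b)$ is then a contraction of the ball into itself, with a rate $\rho<1$.

Every history with entries in $\mathbb D$ now determines an output $G(\theta,\mathbf u)$ at time $0$. It is the uniform limit of the responses from rest to the truncations of $\mathbf u$, and

$$|\partial G/\partial u_{-k}|\le C\rho^k.\tag{6}$$

A small pattern $u$ has the steady-state output $G(\theta,u_{\le k})$. By analyticity, $\theta$ is silent exactly when $G(\theta,\cdot)\equiv0$.

**Lemma 2.** *Let $L\ge(D+2)(N+1)-1$. There is an $\varepsilon>0$ such that, for almost every real pattern of length $L$ and amplitude less than $\varepsilon$, every $\theta\in\Theta$ with zero steady-state output is silent.*

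*Proof.* By compactness, it suffices to treat $\theta$ near a fixed $\theta_0$. Consider the complex analytic sets

$$\begin{aligned}B&=\{(u,\theta)\in\mathbb D^L\times\Omega:G(\theta,u_{\le k})=0\text{ for all }k\},\\ S&=\{(u,\theta)\in\mathbb D^L\times\Omega:G(\theta,\cdot)\equiv0\}.\end{aligned}$$

Write $B_\theta$ for the fiber of $B$ over $\theta$. We claim that

$$\dim_uB_\theta\le mL-D-1\quad\text{for all }(u,\theta)\in B\setminus S\text{ near }(0,\theta_0).\tag{7}$$

Given (7), the set $B\setminus S$ has complex dimension at most $mL-1$ in that neighborhood. Its real points lie in countably many manifolds of real dimension at most $mL-1$. Their projection to $\mathbb R^{mL}$ has measure zero, which proves the lemma.

Suppose (7) fails. By (F1) and (F2), there is a holomorphic curve $(u(t),\theta(t))$ through $(0,\theta_0)$ that, for $t\neq 0$, lies in $B\setminus S$ and satisfies $\dim_{u(t)}B_{\theta(t)}\ge mL-D$.

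We divide out the common vanishing order along this curve, a device familiar from Bautin's method for limit cycles [21]. Let $j_0$ be the least order of vanishing at $t=0$ of a component of $G(\theta(t),\mathbf u)$, over all finitely supported histories. It is finite because the punctured curve avoids $S$. Choose a component $G^i$ that attains it, and set

$$\tilde G(t,\mathbf u)=t^{-j_0}G^i(\theta(t),\mathbf u).$$

The maximum principle in $t$ preserves both (6), with a new constant, and the uniform convergence of truncations. Thus $\tilde G$ extends to $t=0$ for all histories in $\mathbb D$, the functions $\tilde G(t,u_{\le k})$ are holomorphic in $(t,u)$, and $\tilde G(0,\cdot)\not\equiv0$.

For $t\ne0$, the common zero set of these $L$ functions contains $B_{\theta(t)}$. By (F1), their common zero set at $t=0$ contains $u=0$ and has dimension at least $mL-D$ there.

Let $g$ be the nonzero homogeneous part of lowest degree $\kappa$ in the Taylor series of $\tilde G(0,\cdot)$. We have $\kappa\ge1$ because $\tilde G(0,0)=0$. By (6) and Cauchy's estimates, a monomial of $g$ whose oldest sample is $u_{-k}$ has coefficient $O(\rho^k)$. There are $O((k+1)^\kappa)$ such monomials, so $g$ is a form.

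This form has rank at most $N$. Indeed, for $t\ne0$ and nonempty $\omega$, all functions $\tilde G(t,\cdot\,\omega)$ factor through the $N$-dimensional state. All minors of size $N+1$ of their Jacobian therefore vanish. At finitely supported histories, this property passes first to $t=0$ and then to the limit

$$g=\lim_{\tau\to0}\tau^{-\kappa}\tilde G(0,\tau\,\cdot).$$

Truncation extends it to all histories.

Finally, the functions $\tau^{-\kappa}\tilde G(0,\tau u_{\le k})$ are holomorphic in $(\tau,u)$ and equal $g(u_{\le k})$ at $\tau=0$. For $\tau\neq0$ their common zero set has dimension at least $mL-D$ at $u=0$. By (F1), the set $V$ of Lemma 1 has dimension at least $mL-D$. This contradicts Lemma 1 with $K=D+1$. ∎

The last lemma converts steady-state information into information on a finite window.

**Lemma 3.** *Suppose Assumption 1 holds, and fix a pattern $u$ and a radius $R$. Suppose that for each $p\in\mathbb P$ there is an $L$-periodic noise-free solution, continuous in $p$, with a Schur monodromy matrix. Suppose also that $f_0,h_0$ are analytic near it and that it attracts all solutions starting, at any time, in the ball of radius $R$. Then there are $T,C$ such that*

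$$|Y_u(p)-Y_u(q)|^2\le C\sum_{k=s}^{s+T-1}|y_k-y'_k|^2\tag{8}$$

*for all pairs of solutions as in (2).*

*Proof.* By the implicit function theorem, the periodic solution and $Y_u$ extend analytically near each point of $\mathbb P$. Fix $p^0,q^0\in\mathbb P$. Let $\zeta^0=(x^0,x'^0,p^0,q^0)$, where $x^0,x'^0$ are the two periodic states at time $0$.

The period map is a local contraction in a suitable norm. Hence the differences $e_k=y_k-y'_k$, as functions of the initial states and the parameters, are holomorphic on a common complex neighborhood of $\zeta^0$. On that neighborhood, $(e_{jL},\dots,e_{jL+L-1})$ converges uniformly to $Y_u(p)-Y_u(q)$ as $j\to\infty$.

By (F3), the ideal generated by the components of all the $e_k$ is generated by finitely many of them, and it contains the components of this limit. Therefore (8), with $s=0$ and some window, holds on a neighborhood $\mathcal O$ of $\zeta^0$.

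By periodicity, it suffices to consider starting times $0\le s<L$. For the parameters $p^0,q^0$, attraction is uniform on the ball of radius $R$, by compactness and local contraction. All pairs of solutions therefore lie in a compact subset of $\mathcal O$ at some common time $jL$. By continuity, they lie in $\mathcal O$ at that time for all $(p,q)$ near $(p^0,q^0)$. Lengthening the window gives (8) for these parameters. A finite cover of $\mathbb P^2$ completes the proof. ∎

We can now prove the theorem. First, Lemma 3 applies to every sufficiently small pattern. Indeed, with zero input and parameter $p^0$, all solutions from the ball of radius $R$ lie in the interior of a contraction ball around $\bar x(p^0)$ after a fixed time. By continuity, the same holds for nearby parameters and small inputs. Compactness of $\mathbb P$ gives a common amplitude bound.

(a) Two copies of the plant form an error system with

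$$z=(x-\bar x(p),\,x'-\bar x(q)),\qquad\theta=(p,q),\qquad e=y-y'.$$

Here $N=2n$, $D=2d$ and $\Theta=\mathbb P^2$. Identifiability says that only pairs with $p=q$ are silent. By Lemma 2, $Y_u$ is injective on $\mathbb P$ for almost every small pattern. Then (F4) gives $|Y_u(p)-Y_u(q)|\ge a|p-q|^r$, and (8) gives (2).

(b) For a unit vector $\xi\in\mathbb R^d$, append to the plant the sensitivity equations

$$\chi_{k+1}=\partial_xf_0\,\chi_k+\partial_pf_0\,\xi,\qquad e_k=\partial_xh_0\,\chi_k+\partial_ph_0\,\xi.$$

The equilibrium is $(\bar x(p),\partial_p\bar x(p)\xi)$. The Jacobian there is block triangular with two Schur diagonal blocks. After shifting the equilibrium to zero, we obtain an error system with $N=2n$, $\theta=(p,\xi)$ and $D=2d$.

Its steady-state output is $\partial_pY_u(p)\xi$, and regular identifiability says that no $\theta$ is silent. By Lemma 2, for almost every small pattern, $\partial_pY_u(p)$ is injective at every $p\in\mathbb P$.

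Take such a pattern for which $Y_u$ is also injective. Suppose that $|Y_u(p_j)-Y_u(q_j)|/|p_j-q_j|\to0$ along some sequence. Along a subsequence, $p_j$ and $q_j$ converge to the same point $p$, by injectivity. The normalized differences then accumulate at a unit vector in the kernel of $\partial_pY_u(p)$, a contradiction. Thus $|Y_u(p)-Y_u(q)|\ge a|p-q|$, and (8) gives (2) with $r=1$.

(c) If the plant is not identifiable, some pair $p\ne q$ is silent. The solutions from $\bar x(p)$ and $\bar x(q)$ then have equal outputs under every input with values in $\mathbb D$, so (2) fails. ∎

### Proof of Proposition 1

(a) Let the state be a shift register that stores the last $n$ inputs. Let $\mathbb P=[-2^d,2^d]^d$ and $p^\star=(2^d,\dots,2^d)$. Define

$$\pi_p(b)=b^d+p_1b^{d-1}+\dots+p_d,\qquad y_k=(p-p^\star)\prod_{j=0}^n\pi_p(u_{k-j})\in\mathbb R^d.$$

Assumptions 1 and 2 hold. The coefficient of $\prod_{j=0}^nu_j^d$ in $\phi_n$ is $p-p^\star$, so the plant is regularly identifiable.

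Let $L\le d(n+1)$ and $\|u\|\le1$. Choose $q$ so that the roots of $\pi_q$ are $u_0,u_{n+1},\dots,u_{(d-1)(n+1)}$. Then $|q_i|\le\binom di<2^d$, so $q\in\mathbb P\setminus\{p^\star\}$. Any $n+1$ consecutive times include one that is congruent modulo $L$ to one of these $d$ times. The periodic solution therefore has zero output for both $q$ and $p^\star$. Its state has norm at most $\sqrt n$, so (2) fails.

(b) Let $\mathbb P=[0,2]$ and $\psi(x)=c\,e^{-x^2}\prod_{j=0}^{L-2}(x-2^{-j})$, with $c$ chosen so that $\psi(2^{-(L-1)})=1$. Consider

$$x_{k+1}=\tfrac12x_k+p\,\psi(x_k)u_k,\qquad y_k=p\prod_{j=0}^{L-1}(x_k-2^{-j}).$$

Since $\psi$ is bounded, Assumptions 1 and 2 hold with $\bar x=0$. The output at rest is a nonzero multiple of $p$, so the plant is regularly identifiable.

If $u_{L-1}\in[1/2,1]$, put $q=(1-2^{-L})/u_{L-1}\in(0,2)$. With this parameter, the solution from $x_0=1$ cycles through $1,\frac12,\dots,2^{-(L-1)}$ and has zero output. Every solution with $p=0$ also has zero output, so (2) fails. ∎

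### Proof of Theorem 2

**Lemma 4.** *Fix $\theta$ in (5) and let $L\ge N+1$. If the steady-state output vanishes for all small patterns of length $L$, then $\theta$ is silent.*

*Proof.* We suppress $\theta$ and write $z_k(u)$ for the periodic state. Let $\mathcal T$ be the set of holomorphic functions $\varphi(z,b)$, on the product of the contraction ball and $\mathbb D$, such that $\varphi(z_k(u),u_k)=0$ for all $u\in\mathbb D^L$ and all $k$.

We claim that $\mathcal T$ is closed under differentiation in $b$. Otherwise, by shift symmetry and analyticity, there are $\varphi\in\mathcal T$ and a pattern $u$ with $\partial_b\varphi(z_k(u),u_k)\ne0$ for every $k$. Differentiate the defining identity at this pattern. For each $k$, a nontrivial combination of the $m$ components of $du_k$ lies in the span of the components of $dz_k$. By (5), it therefore lies in the span of $dz_0,du_0,\dots,du_{k-1}$.

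The span of $dz_0,du_0,\dots,du_{L-1}$ thus has dimension at most $N+L(m-1)<mL$. This is impossible, since the components of the $du_k$ are independent. The claim follows.

Consequently, every $\varphi\in\mathcal T$ satisfies $\varphi(z_k(u),b)=0$ for all $b\in\mathbb D$. For each fixed $b$, the function $(z,b')\mapsto\varphi(F(z,b'),b)$ is then in $\mathcal T$ as well. Start with the components of $H$, iterate this operation, and evaluate at $z_k(0)=0$. This shows that the response from rest to every finite word is zero. ∎

(a) Let $p\ne q$ be in $\mathbb P$. The function $u\mapsto Y_u(p)-Y_u(q)$ is analytic on the connected set $\mathbb U^L$. By Lemma 4 with $N=2n$, it is not identically zero. Its zero set therefore has dimension at most $mL-1$.

We now count dimensions as in [16]. The tuples $(p,q,u^1,\dots,u^{2d+1})$ with $p\ne q$ and $Y_{u^j}(p)=Y_{u^j}(q)$ for all $j$ form a semianalytic set. Its dimension is at most

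$$2d+(2d+1)(mL-1)=(2d+1)mL-1.$$

Its projection to the space of $2d+1$ patterns has measure zero, which proves (a).

(b) By (F4), the map in (a) separates $p$ and $q$ by at least $a|p-q|^r$. If the plant is regularly identifiable, apply Lemma 4 and the same count to the sensitivity system. The map then has an injective derivative on $\mathbb P$ for almost every choice of patterns, and $r=1$ follows as in Theorem 1(b).

By Assumption 1, solutions from the ball of radius $R$ remain in a ball of some radius $R'$ that is independent of $M$. Apply Lemma 3 to each pattern with radius $R'$, and let $ML$ exceed all the resulting windows. Any interval of length $2(2d+1)ML$ contains a complete segment of each pattern. Summing (8) over these segments gives (2).

For the last assertion, let $L\le2n$, and choose coprime real polynomials $Q_1,Q_2$ of degree $n$ with all roots in the open unit disc. Partial fractions give

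$$\frac{\zeta^L-1}{Q_1(\zeta)Q_2(\zeta)}=G_1(\zeta)-G_2(\zeta),$$

where $G_i$ is proper with denominator $Q_i$. Take $\mathbb P=\{1,2\}$ and interpolate affinely between stable $n$-dimensional realizations of $G_1$ and $G_2$. The two transfer functions differ, but they agree at every $L$-th root of unity. Hence $Y_u(1)=Y_u(2)$ for every pattern of length $L$. ∎

### Proof of Theorem 3

Fix a window of length $T$ starting at time $s$, and let $E^2$ be the sum of $|\tilde y_{q,j}|^2$ over it. Let $y^\circ$ be the noise-free output from $x_s$ with parameter $p$. Let $y'$ be the noise-free output from $\hat x_{q,s}$ with parameter $q$. All states involved stay in a fixed compact set, on which the maps are Lipschitz.

Over the window, $|y^\circ_j-y_j|\le C_1\sigma$. The identity in Assumption 4 gives

$$|\hat x_{q,j+1}-f_0(\hat x_{q,j},q,u_j)|\le C_2|\tilde y_{q,j}|.$$

Iterating over at most $T$ steps yields $|y'_j-y_j|\le C_3E$. Applying (2) to $y^\circ$ and $y'$, we obtain

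$$a|p-q|^r\le C_4(E+\sigma),$$

which implies (4).

It follows that $\mu_{q,k}\ge\lambda^{T-1}(a'|q-p|^{2r}-c\sigma^2)$ for $k\ge T$. Let $q^\star$ be a sample within distance $\delta$ of $p$. By (3) and the Lipschitz continuity of $h$,

$$\limsup_{k\to\infty}\mu_{q^\star,k}\le\frac{C_5}{1-\lambda}\big(\delta+\sigma+\gamma(\delta+\sigma)\big)^2.$$

Since $\mu_{\hat p_k,k}\le\mu_{q^\star,k}$, the parameter bound follows. The bank is finite, so after some time only samples with $|q-p|\le\nu$ are selected. Applying (3) to these samples gives the state bound. ∎
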